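# The Price of Monotone Policies in Edge Processing with Battery Depletion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An energy-harvesting device that starts a computation before knowing its energy cost may deplete its battery. In the Age of Information model of Fox, De Pellegrini and Altman for such devices, the optimal age threshold was stated to be non-increasing in the battery level. This work shows that the statement fails and determines how much of it can be recovered.

Let $\Lambda$ be the least of the battery capacity $B$, the maximum harvest per slot, and $1/(1-\gamma(1-p))$, where $\gamma$ is the discount factor and $p$ the polling probability. There are environments where the optimal reward exceeds that of every monotone threshold policy by a factor $(1-o(1))\ln\Lambda/\ln\ln\Lambda$. An upper bound with the same leading constant holds for a device that starts fully charged. It assumes nonnegative utility, integer energies, positive costs, and independent i.i.d. costs, harvests and polls, and it allows infinite thresholds. Under the same assumptions, convex depletion penalties reduce the factor to an absolute constant. If performance is measured as a loss, the ratio can reach order $\sqrt B$.

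## KEYWORDS

AoI, Energy Harvesting, Battery Depletion, MDP, Monotone Policies

## 1 INTRODUCTION

A battery-operated device keeps its information fresh by processing new data, and each update consumes energy. The usual control rule is a staircase: update when the Age of Information (AoI) reaches a threshold, and lower the threshold as the battery fills. Such monotone rules are easy to implement, and restricting to them speeds up dynamic programming [10].

Fox, De Pellegrini and Altman [1] study edge devices whose energy cost depends on the data. A task can be started at any battery level. If its cost exceeds the available energy, the battery is drained and a penalty depending on the shortfall is paid. Their Theorem 1 states that optimal policies remain monotone.

Depletion changes the incentives, however. A device with an empty battery has no charge to lose, whereas a device with almost enough charge to avoid a penalty gains much by waiting. It can therefore be optimal to process at one level and to wait at a higher one. The question is then how much a monotone policy can lose.

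**Main contribution.** This work proves that the worst-case ratio between the optimal reward and the best monotone reward is
$$(1+o(1))\,\frac{\ln\Lambda}{\ln\ln\Lambda},\qquad \Lambda=\min\Big\{B,\ H_{\max},\ \frac1{1-\gamma(1-p)}\Big\},$$
where $H_{\max}$ bounds the harvest per slot. The setting is the i.i.d. model of Sec. 3, with nonnegative utility and a fully charged initial battery. The lower bound holds for any initial battery.

The upper bound is attained by a policy with only two parameters, a minimum age and a minimum charge. In the same setting the ratio is bounded by an absolute constant for convex penalties, such as those in the experiments of [1]. Neither guarantee carries over to the ratio of losses.

Sec. 2 reviews earlier work, and Sec. 3 gives the model and the main theorem. The lower and upper bounds are proved in Sec. 4 and Sec. 5, with two lemmas deferred to the appendices. Sec. 6 treats convex penalties and losses, and Sec. 7 concludes.

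**Table 1: Main symbols.**

| Symbol | Meaning |
|---|---|
| $x_t,\ e_t,\ z_t$ | AoI, battery level, poll indicator |
| $a_t$ | indicator of local processing (a *job*) |
| $C_t,\ H_t$ | processing cost, harvested energy |
| $u,\ d$ | freshness utility, depletion penalty |
| $M,\ B,\ \delta$ | AoI cap, battery capacity, offloading delay |
| $\beta$ | $\gamma(1-p)$ |
| $\langle X_t\rangle_\pi$ | $(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tX_t$ |
| $n_\pi(S)$ | job rate $\langle a_t\mathbb 1\{e_t\in S\}\rangle_\pi$ |

## 2 RELATED WORKS

The AoI metric goes back to [2]. For Poisson energy arrivals and unit-cost updates, thresholds that do not increase with the battery level are optimal [3, 4]. In those models an update requires enough stored energy, so the shortfall events of [1] do not occur.

Monotonicity is known to fail in other models. Sayedana and Mahajan [5] give numerical counterexamples for delay-optimal transmitters. In one of them the best battery-monotone policy is 5.6% worse than optimal. Gindullina et al. [6] give an AoI example with several sources whose optimal policy has no threshold in the battery level. Counterintuitive optimal rules also occur in the dynamic stochastic knapsack problem [7]. The present work gives an unbounded gap for the model of [1] and its exact growth rate. On the positive side, Shaviv and Özgür [8] prove a constant-factor guarantee for a simple power control policy, where the reward is concave and the controller chooses the energy spent.

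Several tools below are standard. Lemma 1 is a performance difference identity [9]. Lemma 2 follows the test-function method for bounding stationary expectations [11]. The renewal facts are classical [12]. The lower bound makes every scale contribute equally, as equal-revenue distributions do in pricing [13].

## 3 SYSTEM MODEL

The model is the discounted single-device MDP of [1] with i.i.d. polling. Write $[y]_A=\max\{0,\min\{y,A\}\}$. At slot $t=0,1,\dots$ the state consists of $x_t\in\{1,\dots,M\}$, $e_t\in\{0,\dots,B\}$ and $z_t\in\{0,1\}$.

The sequences $\{z_t\},\{C_t\},\{H_t\}$ are i.i.d. and mutually independent, with $\mathbb P(z_t=1)=p$. Costs and harvests are integers with $C_t\ge1$ and $0\le H_t\le H_{\max}$, where $1\le H_{\max}\le\infty$.

If $z_t=0$, the device chooses $a_t\in\{0,1\}$ before seeing $C_t$ and $H_t$. If $z_t=1$, the batch is offloaded, and the convention here is $a_t=0$. The dynamics are
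$$e_{t+1}=[e_t-a_tC_t+H_t]_B,\qquad x_{t+1}=\begin{cases}1&\text{if }a_t+z_t=1,\\ [x_t+1]_M&\text{otherwise.}\end{cases}$$
The reward of slot $t$ is
$$(1-z_t)\,u(x_t)+z_t\,u([x_t+\delta]_M)-a_t\,d(C_t-e_t-H_t).\tag{1}$$
The utility $u$ is nonnegative and non-increasing. The penalty $d$ is non-decreasing, vanishes at nonpositive arguments, and satisfies $\mathbb E\,d(C)<\infty$. A choice of all these parameters is an *environment*.

### 3.1 Discounted Model

Let $0\le\gamma<1$ and $x_0=1$. The reward $R_\pi$ of a policy is the average $\langle\cdot\rangle_\pi$ of (1), as defined in Table 1, and $R^*=\max_\pi R_\pi$.

A policy is *monotone* if there is a non-increasing $T:\{0,\dots,B\}\to\{1,\dots,M\}\cup\{\infty\}$ such that an unpolled device processes exactly when $x_t\ge T(e_t)$. The value $\infty$ lets the device refuse to process at levels where the penalty is prohibitive.

A *corner policy* processes exactly when $x_t\ge\bar x$ and $e_t\ge\theta$, for some $1\le\bar x\le M$ and $0\le\theta\le B+1$. Let $R_{\rm mon}$ and $m$ be the best rewards of monotone and corner policies, so that $m\le R_{\rm mon}$.

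Put
$$\tilde u(x)=(1-p)u(x)+p\,u([x+\delta]_M),\qquad U(x)=\sum_{k\ge0}\beta^k\tilde u([x+k]_M).$$
The *gain* of a job is
$$g(x,e)=G(x)-\mathbb E\,d(C-e-H),\qquad G(x)=\gamma\big(U(1)-U([x+1]_M)\big).$$

**LEMMA 1.** *Let $R_0=(1-\beta)U(1)$. Every policy satisfies $R_\pi=R_0+\langle a_t\,g(x_t,e_t)\rangle_\pi$. The gain is non-decreasing in both arguments, $g\le R_0/(1-\beta)$, and $0\le R_0\le m$.*

PROOF. The total discounted reward $W(x)$ of the policy without jobs solves
$$W(x)=\tilde u(x)+\gamma pW(1)+\beta W([x+1]_M).$$
Hence $W-U$ is constant and $(1-\gamma)W(1)=R_0$. Under any policy, (1) plus $\gamma W(x_{t+1})-W(x_t)$ has mean $\mathbb E[a_tg(x_t,e_t)]$. Summing with weights $(1-\gamma)\gamma^t$ gives the identity. The other claims follow from the definitions. □

**Example.** Take $B=M=2$, $\gamma=1/2$, $p=0$, $H\equiv1$, $C\equiv3$, $u=(8,0)$ and $d(y)=3\cdot\mathbb 1\{y>0\}$. Every job empties the battery. At levels $e=0,1,2$ the gains are $(1,1,4)$, at either age.

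The total discounted gains $(2,\frac52,5)$ solve the Bellman equation, since processing yields $(2,2,5)$ and waiting yields $(\frac54,\frac52,\frac52)$. The unique optimal policy thus processes at levels 0 and 2 and waits at level 1.

This contradicts item ii of [1, Thm. 1]. It does not affect the monotonicity of the value function, on which the Ordered Q-learning algorithm of [1] relies.

**THEOREM 1 (PRICE OF MONOTONICITY).** *Let $\Lambda=\min\{B,H_{\max},1/(1-\beta)\}$. Below, $o(1)$ tends to zero as $\Lambda\to\infty$, uniformly in all other parameters.*

*i. For all $B,H_{\max},\gamma,p,\delta$ and $M\ge2$, there are a utility, a bounded penalty, and cost and harvest laws such that, for every distribution of $e_0$,*
$$R_{\rm mon}\le1+o(1)\qquad\text{and}\qquad R^*\ge(1-o(1))\frac{\ln\Lambda}{\ln\ln\Lambda}.$$

*ii. In every environment, if $e_0=B$ then*
$$R^*\le(1+o(1))\frac{\ln\Lambda}{\ln\ln\Lambda}\;m.$$

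Throughout, $O(\cdot)$ hides absolute constants unless stated otherwise.

### 3.2 Energy Balance

Starting from a full battery, discounting acts like an occasional full recharge. Accordingly, let $\hat H$ equal $\min\{H,B\}$ with probability $\gamma$, and $B$ otherwise. Put
$$\hat C=\min\{C,B\},\qquad \mu(v)=\mathbb E\min\{\hat H,v\},\qquad w_t=(e_t-a_tC_t)^+.$$
For $f$ non-decreasing on $\{0,\dots,B\}$, define the nonnegative functions
$$\nabla_Cf(e)=f(e)-\mathbb Ef([e-\hat C]_B),\qquad \nabla_Hf(e)=\mathbb Ef([e+\hat H]_B)-f(e).$$

**LEMMA 2.** *Under any policy,*
$$\langle(1-a_t)\nabla_Hf(e_t)\rangle-(1-\gamma)\big(f(B)-f(e_0)\big)\ \le\ \langle a_t\nabla_Cf(e_t)\rangle\ \le\ \langle\nabla_Hf(w_t)\rangle .$$

PROOF. The middle term is $\langle f(e_t)-f(w_t)\rangle$. Since $\langle f(e_t)\rangle=(1-\gamma)f(e_0)+\gamma\langle f(e_{t+1})\rangle$, it equals $\langle Y_t\rangle-(1-\gamma)(f(B)-f(e_0))$, where
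$$Y_t=(1-\gamma)f(B)+\gamma f(e_{t+1})-f(w_t).$$
Now $w_t\le e_{t+1}\le[w_t+H_t]_B$, with equality on the right if $a_t=0$. So $Y_t\ge0$, and its mean given $(w_t,a_t)$ is at most $\nabla_Hf(w_t)$, with equality if $a_t=0$. □

## 4 THE LOWER BOUND

The construction has $k$ sizes of rare harvest. Each leaves the battery just short of a level where the penalty drops. A good policy waits briefly after each such harvest. A monotone policy that is patient enough for one size is too slow for the smaller ones.

### 4.1 The Environment

For $k\ge3$ set
$$A=2\lceil\ln k\rceil,\qquad K=kA^4,\qquad L_j=(AK)^j,\qquad \Delta_j=A^3L_{j-1}.$$
Choose the largest $k$ with $2L_k\le\Lambda$. Then $k=(1+o(1))\ln\Lambda/\ln\ln\Lambda$, and
$$1-\gamma\le1-\beta\le\tfrac12(AK)^{-k}.\tag{2}$$
Let $H$ take the values $L_0,\dots,L_k$, with $\mathbb P(H\ge L_j)=K^{-j}$. Thus
$$\mathbb E\min\{H,L_j\}\le\sum_{i\le j}A^i\le(1+2/A)A^j\le\tfrac32A^j.\tag{3}$$

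Let $\varrho(v)=K^j$ for the largest $j\in\{1,\dots,k\}$ with $v\ge L_j+\Delta_j$, and $\varrho(v)=0$ if there is none. Take $C\equiv2B$ and $d(y)=K^k-\varrho(2B-y)$. Take $u(x)=0$ for $x\ge2$, and choose $u(1)$ so that $\gamma U(1)=K^k$.

Every job empties the battery. By Lemma 1 and (2),
$$R_\pi=R_0+\langle a_t\,\varrho(e_t+H_t)\rangle_\pi,\qquad 0\le R_0\le1/A.$$
The next two propositions hold for every $e_0$, and together prove Theorem 1.i.

### 4.2 A Non-monotone Policy

**PROPOSITION 1.** *Let $L_{k+1}=\infty$. The policy $\pi$ that processes, when unpolled, exactly at the levels in $\bigcup_{j=1}^k[L_j+\Delta_j,L_{j+1})$ has $R_\pi\ge k(1-O(1/A))$.*

PROOF. Write $n_j=n_\pi([L_j,B])$. Lemma 2 with $f(e)=\min\{e,L_j\}$, together with (2) and (3), gives $n_j\le\mu(L_j)/L_j\le2K^{-j}$.

Next take $f(e)=\min\{(e-L_j)^+,2\Delta_j\}$. On the waiting interval $[L_j,L_j+\Delta_j)$ one has $\nabla_Hf\ge\mu(\Delta_j)\ge A^{j-1}$. Also $\nabla_Cf\le2\Delta_j\mathbb 1\{e\ge L_j\}$. By Lemma 2, the discounted fraction of time in this interval is at most
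$$\frac{2\Delta_j\,(2K^{-j}+1-\gamma)}{A^{j-1}}\le\frac6{kA}.$$
The fraction of time at processing levels is $n_1/(1-p)\le4/K$. Hence $\langle\mathbb 1\{e_t<L_1\}\rangle\ge1-7/A$.

Lemma 2 with $f=\mathbb 1\{e\ge L_j\}$ now gives
$$n_j\ge(1-7/A)K^{-j}-(1-\gamma)\ge(1-8/A)K^{-j}.$$
Every job counted by $n_j$ earns at least $K^j$. So $R_\pi\ge\sum_{j=1}^k(K^j-K^{j-1})n_j$, which proves the claim. □

### 4.3 Reward of a Monotone Policy

**PROPOSITION 2.** *Every monotone policy has $R_\pi\le1+O(1/A)$.*

PROOF. The *cycle* of a job consists of the slots after the previous job, up to and including its own. The first cycle starts at slot 0. Cycles are disjoint, and earlier slots have larger discount weight. This gives the following charging rule.

(∗) If $X_s\ge0$, and $\sum_sX_s\ge1$ over the cycle of each job in some family, then that family has rate at most $\langle X_s\rangle$.

Call a job *clean* if it is not the first and its cycle contains no poll. Apply (∗) with $X_0=1$ and $X_s=z_{s-1}$ for $s\ge1$. The other jobs then have rate at most $1-\beta$, so they earn at most $1/A$ in total. For a clean job at slot $t$, the harvests of its cycle sum to at least $e_t+H_t$.

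Put $\ell_j=AK^{j-1}$. Let $j^*$ be the least $j\in\{1,\dots,k\}$ with $T(\Delta_j/2)\le\ell_j$, or $k+1$ if there is none. Split the clean jobs with positive earnings according to the index $i$ with $\varrho(e_t+H_t)=K^i$.

*Case $i=j^*-1$.* Apply (∗) with $X_s=\min\{H_s/L_i,1\}$. By (3), these jobs earn at most $1+2/A$.

*Case $i\le j^*-2$.* Let $j=j^*-1$. Since $T(\Delta_j/2)>\ell_j$ and $T$ is non-increasing, each clean job has $e_t>\Delta_j/2$ or a cycle longer than $\ell_j$. Apply (∗) with $X_s=\min\{2H_s/\Delta_j,1\}+1/\ell_j$. The rate of clean jobs is at most
$$\frac{4A^{j-1}}{\Delta_j}+K^{-j}+\frac1{\ell_j}\le\frac2{AK^{j-1}}.$$
All jobs of this case together therefore earn at most $2/A$.

*Case $i\ge j^*$.* Let $\ell=\ell_{j^*}$. The cycle contains a stretch of at most $\ell$ consecutive slots with total harvest $S\ge L_i+\Delta_i/2$. If the cycle has length at most $\ell$, take the whole cycle. Otherwise the device waited at slot $t-1$ with age at least $\min\{\ell,M\}\ge T(\Delta_{j^*}/2)$. Monotonicity then forces $e_{t-1}<\Delta_i/2$, and the last two slots suffice.

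By (∗), the jobs whose stretch contains a harvest larger than $L_i$ have rate at most $K^{-i-1}$. For the others, summing over the stretch gives
$$2\sum_{s'<s}H_sH_{s'}=\sum_sH_s(S-H_s)\ge L_i\Delta_i/2.$$
Let $H'_s=\min\{H_s,L_i\}$, with $H'_s=0$ for $s<0$. Apply (∗) with
$$X_s=\frac{4H'_s}{L_i\Delta_i}\sum_{l=1}^{\ell}H'_{s-l}.$$
By independence and (3), these jobs have rate at most $16\ell A^{2i}/(L_i\Delta_i)=16K^{j^*-2i}/A$. The whole case earns at most
$$\sum_{i=j^*}^k\Big(\frac1K+\frac{16}{A}K^{j^*-i}\Big)=O(1/A).\qquad\square$$

## 5 THE UPPER BOUND

In this section and in the appendices $e_0=B$, so the correction term in Lemma 2 vanishes. If $m=0$, then $R^*=0$ by Lemma 1. Assume $m>0$, and fix parameters $0<\eta\le1/5$ and $K\ge2$.

### 5.1 Removing the Age

Let $\kappa=m/\eta$, and let $\bar x$ maximize $G(x)-\kappa x$ over $\{1,\dots,M\}$. Define the non-decreasing function
$$r(e)=g(\bar x,e)\,\mathbb 1\{g(\bar x,e)\ge\kappa\bar x\}.$$
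Let $\theta_0$ be the least level with $r>0$, if there is one. Let $\pi_\theta$ be the corner policy with parameters $(\bar x,\theta)$, and let $\nu_\theta$ be its total job rate.

**LEMMA 3.** *i. Every policy satisfies $R_\pi\le m+m/\eta+\langle a_tr(e_t)\rangle_\pi$.*

*ii. For $\theta_0\le\theta\le B$,*
$$r(\theta)\nu_\theta\le\langle a_tr(e_t)\rangle_{\pi_\theta}\le m,\qquad \langle\mathbb 1\{e_t<\theta\}\rangle_{\pi_\theta}\ge1-2\eta\ge\tfrac12 .$$
*In particular $\theta_0\ge1$.*

PROOF. i. By the choice of $\bar x$,
$$g(x,e)\le g(\bar x,e)+\kappa(x-\bar x)\le r(e)+\kappa x.$$
The age at a job is at most the length of its cycle, so $\langle a_tx_t\rangle\le1$. Now apply Lemma 1.

ii. Each job of $\pi_\theta$ has gain at least $r(e_t)\ge r(\theta)$, which gives the first two inequalities. If $e_t\ge\theta$ and there is no poll in slots $t,\dots,t+\bar x-1$, then one of these slots holds a job. Therefore
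$$\beta^{\bar x}\,\langle\mathbb 1\{e_t\ge\theta\}\rangle\le\bar x\,\nu_\theta\le\bar x\,m/r(\theta)\le\eta .$$
Lemma 1 gives $\kappa\bar x\le r(\theta)\le m/(1-\beta)$. Hence $\beta^{\bar x}\ge1-\bar x(1-\beta)\ge1-\eta$, and the claim follows. □

It remains to bound $\langle a_tr(e_t)\rangle_\pi$, and one may assume $r\not\equiv0$. The upper half of the battery contributes only a constant factor.

**LEMMA 4.** *Every policy satisfies $\langle a_t\,r(e_t)\mathbb 1\{e_t>B/2\}\rangle_\pi=O(m)$.*

The proof is in Appendix A.

### 5.2 Job Rates in the Lower Half

Using independent copies of $\hat C$ and $\hat H$, define the renewal functions
$$N_C(v)=\sum_{n\ge0}\mathbb P(\hat C_1+\dots+\hat C_n\le v),\qquad N_H(v)=\sum_{n\ge0}\mathbb P(\hat H_1+\dots+\hat H_n<v).$$
They satisfy
$$N_C(v)-\mathbb EN_C(v-\hat C)=\mathbb 1\{v\ge0\},\qquad N_H(v)-\mathbb EN_H(v-\hat H)=\mathbb 1\{v>0\}.\tag{4}$$
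The function $N_H$ is subadditive, and $N_C(v+l)\le N_C(v)+N_C(l-1)$ for integers $v$ and $l\ge1$.

For real $v>0$ let $\sigma(v)=v/\mu(v)$. Then $\sigma(v)$ is non-decreasing and $\sigma(v)/v$ is non-increasing. Wald's identity for the truncated steps gives
$$\sigma(v)\le N_H(v)\le2\sigma(v),\qquad N_C(v)\,\mathbb E\min\{\hat C,2v\}\le3v.\tag{5}$$

Finally, let $J(v)=\mathbb EN_C(\hat H-v)$. This is the mean number of jobs at levels at least $v$ that a single harvest can supply.

**LEMMA 5.** *For $\theta_0\le\theta\le B/2$,*
$$\nu_\theta\ge\frac{\mu(\theta)}{2\,\mathbb E\min\{\hat C,2\theta\}}\ge\frac{N_C(\theta)}{6N_H(\theta)},\qquad n_{\pi_{\theta_0}}([\theta,B])\ge\frac{J(\theta)}2 .$$

PROOF. Apply Lemmas 2 and 3.ii to $\pi_\theta$ and $f(e)=\min\{e,2\theta\}$. Here $\nabla_Hf\ge\mu(\theta)$ below $\theta$, and $\nabla_Cf\le\mathbb E\min\{\hat C,2\theta\}$. This gives the first inequality, and (5) gives the second.

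For the last, use $\pi_{\theta_0}$ and $f(e)=N_C(e-\theta)$. Then $\nabla_Cf=\mathbb 1\{e\ge\theta\}$ by (4), and $\nabla_Hf\ge J(\theta)$ below $\theta_0$. □

Let $b=b(\theta)$ be the largest integer with $N_H(b)\le\eta N_H(\theta)$, and put $\theta^-=\theta-2b$. Subadditivity gives $0\le4b<\theta$, and
$$\theta^->\theta/2,\qquad N_H(2b)\le2\eta N_H(\theta),\qquad N_H(\theta^-)\ge(1-2\eta)N_H(\theta).\tag{6}$$
Thus charging from $\theta^-$ to $\theta$ takes a small fraction of the time needed to charge from 0 to $\theta$.

**LEMMA 6.** *For $\theta_0\le\theta\le B/2$, every policy satisfies $n_\pi([\theta^-,\theta])\le(1-2\eta)^{-2}\nu_\theta$.*

The proof is in Appendix B. This lemma supplies the leading constant. The next one shows that jobs in an interval require either a large single harvest or time spent at comparable levels.

**LEMMA 7.** *For $\theta_0\le\theta\le\theta'\le B/2$, every policy satisfies*
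$$n_\pi([\theta,\theta'])\le2J(\theta^-)+\frac{4N_C(\theta)}{\eta N_H(\theta)}\,\langle\mathbb 1\{b(\theta)<w_t<\theta'\}\rangle_\pi .$$

PROOF. Apply Lemma 2 to
$$f(e)=\frac1{b+1}\sum_{i=0}^bN_C(\min\{e,\theta'\}-\theta+i).$$
This function vanishes below $\theta-b$, and $\nabla_Cf=1$ on $[\theta,\theta']$ by (4). Moreover $\nabla_Hf(w)=0$ for $w\ge\theta'$, and $\nabla_Hf(w)\le J(\theta^-)$ for $w\le b$.

For any $w$ and $h\ge0$, subadditivity gives
$$f(w+h)-f(w)\le\min\{N_C(h),\ hN_C(b)/(b+1)\}.$$
If $h>2\theta$, this is at most $2N_C(h-\theta^-)$. If $h\le2\theta$, it is at most $2N_C(\theta)\min\{1,h/(b+1)\}$. Take $h=\hat H$ and average. By (5) and the maximality of $b$,
$$\mathbb E\min\{1,\hat H/(b+1)\}\le\frac2{N_H(b+1)}\le\frac2{\eta N_H(\theta)}.\qquad\square$$

### 5.3 Proof of Theorem 1.ii

Call a level $\theta\in[\theta_0,B/2]$ *steep* if $\theta\le2H_{\max}$ and $r(\theta^-)<r(\theta)/K$. Call the other levels of this interval *regular*. Fix a policy $\pi$.

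*Regular levels.* Write $n_0$ for $n_{\pi_{\theta_0}}$. Every regular $\theta$ satisfies
$$J(\theta^-)\le4\,n_0(\{e:r(e)\ge r(\theta)/K\}).\tag{7}$$
If $r(\theta^-)\ge r(\theta)/K$, then $\theta^-\ge\theta_0$, and (7) follows from Lemma 5 at $\theta^-$. Otherwise $\theta^->\theta/2>H_{\max}$, so
$$J(\theta^-)=(1-\gamma)N_C(B-\theta^-)\le2(1-\gamma)N_C(B-\theta)=2J(\theta),$$
and Lemma 5 applies at $\theta$.

For each integer $i$ such that some regular level has $r\in[2^i,2^{i+1})$, let $\alpha_i$ and $\alpha_i'$ be the least and greatest such levels. By Lemma 7, regular levels contribute to $\langle a_tr(e_t)\rangle_\pi$ at most
$$4\sum_i2^iJ(\alpha_i^-)+\frac8\eta\Big\langle\sum_i2^i\frac{N_C(\alpha_i)}{N_H(\alpha_i)}\mathbb 1\{b(\alpha_i)<w_t<\alpha_i'\}\Big\rangle_\pi .$$
By (7), the first term is at most $32K\langle a_tr(e_t)\rangle_{\pi_{\theta_0}}\le32Km$.

In the second term, each summand is at most $6m$, by Lemmas 3 and 5. Fix $w_t=w$. At most one nonzero summand has $\alpha_i\le w$. The others satisfy
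$$\eta N_H(\alpha_i)<N_H(w)\le N_H(\alpha_i).$$
Their denominators agree within a factor $1/\eta$, while their numerators at least double with $i$. So they sum to at most $12m/\eta$. Regular levels therefore contribute $O(K+\eta^{-2})\,m$.

*Steep levels.* Let $V$ be the largest steep level, if any exists. Lemma 2 with $f(e)=\min\{e,V\}$ and $C\ge1$ gives $n_\pi([1,V])\le\mu(V)$. Steep levels with $r<m/\mu(V)$ thus contribute at most $m$.

Consider the remaining steep levels. Lemmas 3 and 5 and (5) give $r(V)\le12Vm/\mu(V)$. Also $m\le r\le m/(1-\beta)$ on $[\theta_0,B]$. Hence the values of $r$ on these levels differ by a factor at most
$$\min\{12V,\ 1/(1-\beta)\}\le24\Lambda .$$

Take the largest remaining steep level $\theta$, remove the window $(\theta^-,\theta]$, and repeat. The value of $r$ falls by a factor larger than $K$ at each step. So at most $1+\ln(24\Lambda)/\ln K$ windows are used. By Lemmas 3 and 6, each contributes at most $(1-2\eta)^{-2}m$.

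Combining these bounds with Lemmas 3.i and 4 yields
$$R^*\le\Big(\frac{\ln(24\Lambda)}{(1-2\eta)^2\ln K}+O(K+\eta^{-2})\Big)m.\tag{8}$$
For large $\Lambda$, choose $K=\ln\Lambda/(\ln\ln\Lambda)^2$ and $\eta=K^{-1/2}$. □

## 6 CONVEX PENALTIES AND LOSSES

The construction of Sec. 4 uses large harvests and a non-convex penalty. From a full battery, an unbounded ratio needs both. Inequality (8) shows this for the harvests, and the next result shows it for the penalty.

**COROLLARY 1.** *If $d$ is convex and $e_0=B$, then $R^*=O(m)$.*

PROOF. Take $K=3$ and $\eta=1/5$ in Sec. 5. Only the steep levels need a new bound. The function $r$ is concave and positive on $[\theta_0,B]$. For $\theta\ge4\theta_0$, (6) gives
$$r(\theta^-)\ge r(\theta)\,\frac{\theta^--\theta_0}{\theta-\theta_0}\ge\frac{r(\theta)}3 .$$
So all steep levels lie in $(V/4,V]$. On this interval $f(e)=\min\{e,V\}$ has $\nabla_Cf\ge\mathbb E\min\{\hat C,2V\}/8$, while $\nabla_Hf\le\mu(V)$ everywhere. Lemmas 2 and 5 give $n_\pi((V/4,V])\le16\nu_V$. Steep levels thus contribute at most $16m$. □

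One may instead measure the *loss* $u(1)-R_\pi$, which is staleness plus penalty. Theorem 1.ii has no analogue for this measure, even when $\Lambda=1$.

**PROPOSITION 3.** *For every $B\ge3$ there is an environment with $H\equiv1$ in which, from $e_0=B$, the optimal loss is positive and every monotone policy has at least $\sqrt B/25$ times that loss.*

PROOF. Take $M=2$, $u=(1,0)$, $p=0$ and $\gamma=1-1/B$. Let $C=2$ with probability $\varepsilon\sqrt B$, let $C=B+1$ with probability $\varepsilon$, and let $C=1$ otherwise. Set $d(y)=\mathbb 1\{y>0\}/(\varepsilon\sqrt B)$.

A waiting slot causes a loss $\gamma$. A job has expected penalty $0$ at level $B$, $B^{-1/2}$ at levels $1,\dots,B-1$, and $1+B^{-1/2}$ at level 0. None of these depends on $\varepsilon$. Fix $B$ and let $\varepsilon\to0$. There are finitely many stationary deterministic policies to compare.

A policy that waits at $(x,e)=(1,B)$ has loss at least $\gamma(1-\gamma)$. A policy that processes there has loss
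$$\varepsilon\gamma\big(\sqrt B\,v(B-1)+v(0)\big)+o(\varepsilon),$$
where $v(e)$ is its total discounted loss from $(1,e)$ under the transitions for $\varepsilon=0$. The bracket is always positive.

The policy that waits exactly at levels $0$ and $B-1$ has $v(B-1)\le1$ and $v(0)\le1+\sqrt B$. Its bracket is at most $3\sqrt B$.

A monotone policy with $T(B-1)=1$ has $v(B-1)=\sqrt B$. Any other monotone policy has $T\ge2$ below $B$. Starting from $(1,0)$, it waits in at least half of the first $B$ slots, so $v(0)\ge\gamma^BB/2\ge B/8$. In both cases the bracket is at least $B/8$. □

## 7 CONCLUSIONS

Battery depletion breaks the monotonicity of optimal processing policies. For a fully charged device in the model of Sec. 3, the best guarantee that can replace it is a factor $(1+o(1))\ln\Lambda/\ln\ln\Lambda$, and corner policies achieve it. The extremal environments have very large parameters, so the lower bound limits general guarantees and does not describe typical performance.

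Two questions remain open. The first is whether the upper bound holds for other initial batteries, such as the uniform one in [1, Sec. 4.2]. The second is the exact order of the ratio of losses.

## A THE UPPER HALF OF THE BATTERY

This appendix proves Lemma 4. It uses the *depth* $s=B-e$, with $s_t=B-e_t$ and $s'_t=B-w_t$. For non-decreasing $F$, Lemma 2 applies to $f(e)=-F(B-e)$, and its operators become
$$\nabla_CF(s)=\mathbb EF([s+\hat C]_B)-F(s),\qquad \nabla_HF(s)=F(s)-\mathbb EF([s-\hat H]_B).$$
Let $y^*=B+1-\max\{\theta_0,\lfloor B/2\rfloor+1\}$. Only depths $s<y^*$ contribute to Lemma 4, and $2y^*-1\le B$.

For real $y\ge1$ define
$$\tau(y)=\mathbb E\big[\hat C/\mu(\max\{\hat C,y\})\big].$$
This function is positive, continuous and non-increasing. Since $\sigma$ is non-decreasing,
$$\mathbb E\min\{\hat C,y\}\le\mu(y)\tau(y).\tag{9}$$

**LEMMA 8.** *Let $1\le y\le y^*$, $0\le y'<y$ and $y\le Y\le B$. Under any policy,*
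$$\tau(y)\,\langle a_t\mathbb 1\{s_t<y\}\rangle\le6,\tag{10}$$
$$(\tau(y)-\tau(Y))\,\langle a_t\mathbb 1\{y'\le s_t<y\}\rangle\le36\,\Big\langle\mathbb 1\{s'_t>y'\}\min\Big\{1,\frac{\sigma(Y)}{\sigma(s'_t)}\Big\}\Big\rangle.\tag{11}$$

PROOF. Take
$$F(s)=\frac{\min\{(s-y')^+,2y\}}{\mu(y)}+N_H(\min\{s,Y\}-y).$$
Consider a job at depth $s\in[y',y)$. Since $s+y\le B$, it raises the first term by at least $\min\{\hat C,y\}/\mu(y)$. If $2y<\hat C\le Y$, it raises the second by at least $N_H(\hat C/2)\ge\sigma(\hat C)/2$. Therefore
$$\nabla_CF(s)\ge\tfrac12\,\mathbb E\big[\mathbb 1\{\hat C\le Y\}\,\hat C/\mu(\max\{\hat C,y\})\big].$$
The expectation is at least $\tau(y)-\tau(Y)$, and it equals $\tau(y)$ if $Y=B$.

Next, $\nabla_HF$ vanishes for $s\le y'$. It is at most $\mu(2y)/\mu(y)+1\le3$ everywhere, by (4). Lemma 2 with $y'=0$ and $Y=B$ gives (10).

For (11) it suffices to show $\nabla_HF(s)\le18\sigma(Y)/\sigma(s)$ for $s>0$. If $s<6Y$, this follows from $\sigma(s)\le6\sigma(Y)$. If $s\ge6Y$, note that $0\le F\le4\sigma(Y)$ and that $F$ is constant beyond $3Y$. Hence
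$$\nabla_HF(s)\le4\sigma(Y)\,\mathbb P(\hat H\ge s/2)\le8\sigma(Y)/\sigma(s).\qquad\square$$

For $y\in[1,y^*]$, let $\pi^y=\pi_{B+1-\lceil y\rceil}$. This corner policy processes at depths smaller than $y$. Let $\nu(y)$ be its job rate. With $\bar F_H(s)=\mathbb P(\hat H\ge s)$, define
$$\rho(y)=\langle\mathbb 1\{s_t\ge y\}\bar F_H(s_t)\rangle_{\pi^y}.$$
This is the rate at which its battery jumps from below the threshold to full charge.

**LEMMA 9.** *Let $1\le y'\le y\le y^*$ and $Y\ge y$. Then*
$$\langle a_t\mathbb 1\{s_t<y'\}\rangle_{\pi^y}\ge\rho(y)\,\sigma(y')/\tau(y'),\tag{12}$$
$$4\nu(y)\tau(Y)+\rho(y)\sigma(Y)\ge\tfrac12 .\tag{13}$$
*Consequently $1/10\le\nu(y)\tau(y)\le6$.*

PROOF. For (12), take $F(s)=\min\{s,y'\}$. By (9), $\nabla_CF\le\mathbb 1\{s<y'\}\mu(y')\tau(y')$. For $s\ge y$ one has $\nabla_HF(s)\ge y'\bar F_H(s)$. Apply Lemma 2.

For (13), take
$$F(s)=N_H(s-2Y)+\min\{s,2Y\}/\mu(Y).$$
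At depths $s<y$, (5) and (9) give
$$\nabla_CF(s)\le\mathbb E[\mathbb 1\{\hat C>Y\}N_H(\hat C)]+\frac{\mathbb E\min\{\hat C,2Y\}}{\mu(Y)}\le4\tau(Y).$$
At every depth, $\nabla_HF(s)\ge1-\sigma(Y)\bar F_H(s)$. For $s>2Y$ this follows from (4). For $s\le2Y$ it follows from $\min\{\hat H,s\}\ge\min\{\hat H,Y\}-Y\mathbb 1\{\hat H\ge s\}$. Lemmas 2 and 3.ii give (13).

The last claim follows from (10), and from (12) and (13) with $y'=y=Y$. □

PROOF OF LEMMA 4. Choose $1=y_0<y_1<\dots<y_q\le y^*$ with $\tau(y_k)=100^{-k}\tau(1)$ and $q$ maximal. Write
$$\tau_k=\tau(y_k),\qquad \sigma_k=\sigma(y_k),\qquad r_k=r(B+1-\lceil y_k\rceil),\qquad \omega_k=r_k/\tau_k.$$
Then $r\ge r_k$ at depths smaller than $y_k$, and $r\le r_k$ at the other depths. Lemmas 3 and 9 give $\omega_k\le10m$.

Fix $1\le l\le q$ and consider $\pi^{y_{l-1}}$. Since $4\nu(y_{l-1})\tau_l\le0.24$, inequality (13) gives $\rho(y_{l-1})\ge1/(4\sigma_l)$. By (12), for each $k<l$ its job rate at depths smaller than $y_k$ is at least $c_k=\sigma_k/(4\sigma_l\tau_k)$. These numbers at least double with $k$. Summation by parts and Lemma 3.ii give $m\ge\frac12\sum_{k<l}r_kc_k$, that is,
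$$\sum_{k<l}\omega_k\sigma_k\le8m\,\sigma_l.\tag{14}$$

Now take any policy. By (10), depth 0 contributes at most $6\omega_0$. Put $k'=\max\{q-1,0\}$. Since $\tau(y^*)>\tau_q/100$, the depths in $[y_{k'},y^*)$ contribute at most $6r_{k'}/\tau(y^*)=O(m)$.

For $k\le q-2$, apply (11) with $(y',y,Y)=(y_k,y_{k+1},y_{k+2})$. The remaining depths contribute at most an absolute constant times
$$\Big\langle\sum_{k\le q-2}\omega_k\,\mathbb 1\{s'_t>y_k\}\min\Big\{1,\frac{\sigma_{k+2}}{\sigma(s'_t)}\Big\}\Big\rangle.$$
The sum vanishes if $s'_t\le1$. Otherwise let $l$ be the largest index with $y_l<s'_t$. The terms $k=l-1$ and $k=l$ add up to at most $20m$. By (14) and telescoping, the others add up to at most
$$\frac1{\sigma_l}\sum_{k\le l-2}\omega_k\sigma_k+\frac{10m}{\sigma_l}\sum_{k\le l-2}(\sigma_{k+2}-\sigma_k)\le28m.\qquad\square$$

## B JOB RATE IN A SHORT WINDOW

This appendix proves Lemma 6. The test function is built from the value of an auxiliary system in which jobs take no time and each job at a level at least $\theta$ earns one unit.

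**LEMMA 10.** *For $1\le\theta\le B$ there are a non-decreasing $\psi$ and a number $\lambda\ge0$ such that:*

*i. $\nabla_H\psi\le\lambda$, with equality below $\theta$;*

*ii. $\nabla_C\psi=1$ on $[\theta,B]$.*

PROOF. Let $P_Hf(e)=\mathbb Ef([e+H]_B)$ and $P_Cf(e)=\mathbb Ef([e-C]_B)$. Starting from zero, iterate
$$\psi\mapsto\max\{\gamma P_H\psi,\ \mathbb 1\{e\ge\theta\}(1+P_C\psi)\}.$$
The iterates are non-decreasing in $e$ and increase at each step. Since $C\ge1$, they stay below $e+\gamma B/(1-\gamma)$. They therefore converge to a non-decreasing fixed point $\psi$.

Put $\lambda=(1-\gamma)\psi(B)$. Then $\nabla_H\psi=\lambda+\gamma P_H\psi-\psi$, which gives i.

For ii, let $\xi=\psi-1-P_C\psi$, which is nonnegative on $[\theta,B]$. Suppose its maximum there is positive and attained at $e$. Then $\psi(e)=\gamma P_H\psi(e)$. Paying a cost before harvesting leaves at least as much energy as paying it afterwards:
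$$[[e+H]_B-C]_B\le[[e-C]_B+H]_B.$$
Thus $\gamma P_HP_C\psi\le\gamma P_CP_H\psi\le P_C\psi$. It follows that
$$\psi(e)\le\gamma\big(1+P_HP_C\psi(e)+\xi(e)\big)\le1+P_C\psi(e)+\gamma\xi(e).$$
So $\xi(e)\le\gamma\xi(e)$, a contradiction. □

PROOF OF LEMMA 6. Lemmas 2 and 3.ii, applied to $\pi_\theta$ and $\psi$, give $\nu_\theta\ge(1-2\eta)\lambda$.

Let $\Delta=2b(\theta)$. Run the walk $[\hat H_1+\dots+\hat H_n]_B$ until it reaches at least $\Delta$. This takes $N_H(\Delta)$ steps on average, and each step raises $\psi$ by at most $\lambda$ in conditional mean. Optional stopping gives
$$\psi(\Delta)-\psi(0)\le\lambda N_H(\Delta).\tag{15}$$

Define the non-decreasing function
$$f(e)=\psi([e+\Delta]_B)-\lambda\,\frac{N_H(\Delta)}{N_H(\theta^-)}\,N_H(\theta^--e).$$
Let $e\in[\theta^-,\theta]$, so that $e+\Delta\in[\theta,B]$. By Lemma 10.ii, the first term contributes at least $1-\mathbb P(\hat C>e)(\psi(\Delta)-\psi(0))$ to $\nabla_Cf(e)$. The second contributes at least $\mathbb P(\hat C>e)\,\lambda N_H(\Delta)$. By (15), $\nabla_Cf(e)\ge1$.

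At every level, Lemma 10.i, (4) and (6) give
$$\nabla_Hf\le\lambda\Big(1+\frac{N_H(\Delta)}{N_H(\theta^-)}\Big)\le\frac\lambda{1-2\eta}.$$
By Lemma 2, $n_\pi([\theta^-,\theta])\le\lambda/(1-2\eta)\le(1-2\eta)^{-2}\nu_\theta$. □
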